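# Sharp thresholds and rates for the "(m, mp/n) out of (n, p)" bootstrap of linear spectral statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette and Rohde proved that their "$(m,mp/n)$ out of $(n,p)$" bootstrap is consistent for linear spectral statistics when $m=o(\sqrt n)$. They asked whether this restriction is necessary and how $m$ should be chosen. We answer both questions. Ties in the resample add a Poisson component to the bootstrap law, which makes $m=o(\sqrt n)$ necessary for every centering. For nondegenerate statistics, under eight moments and with an accurate subpopulation, their procedure has error of exact order $m^{-1/2}+m^2/n$. Its best rate is therefore $n^{-1/5}$. We then show that a paired version is consistent for all $m\to\infty$ with $m\le n/2$. Under the same rate conditions its error is $O(m^{-1/2})$, which reaches $n^{-1/2}$. The consistency results allow any finite fourth moment and all test functions in $H^s$, $s>3/2$. They do not require a sparse approximation of the selected rows of the model matrix.

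## 1. Introduction

Consider iid centered observations $Y_1,\dots,Y_n\in\mathbb R^p$ with covariance matrix $\Sigma_n$, where $p$ and $n$ are comparable. We want to estimate the law of the fluctuations of
$$
T_n(f)=\operatorname{tr}f(\widehat\Sigma_n),\qquad \widehat\Sigma_n=\frac1n\sum_{i=1}^nY_iY_i^\top .
$$
This law is asymptotically normal, with a variance that depends on the population in a complicated way (Bai and Silverstein, 2004; Najim and Yao, 2016; Zou et al., 2022). Efron's bootstrap fails in this regime (El Karoui and Purdom, 2016). The procedures of Lopes, Blandino and Aue (2019) and Wang and Lopes (2023) are consistent, but they estimate the population spectrum and simulate samples of full size.

Dette and Rohde (2024) resample $m$ observations with replacement and keep only $q=\lfloor mp/n\rfloor$ coordinates. Their main result, Theorem 4.6, gives consistency under five conditions:

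1. The selected coordinates reproduce the population spectral distribution.
2. The selected rows of the model matrix are very close to a matrix with $O(q)$ nonzero columns.
3. The underlying variables have fourth moment 3.
4. The function $f$ is analytic.
5. The resample size satisfies $m=o(\sqrt n)$.

Their Section 6 leaves open the necessity of the last condition. It also leaves open the optimal choice of $m$, even for $\Sigma_n=I_p$.

This article strengthens their theorem in three ways.

* **A necessary and sufficient condition** (Theorems 4.1 and 4.2). We remove conditions 2–4; if the fourth moment differs from 3, condition 1 is supplemented by its analogue for eigenvectors. Each tie shifts the statistic by an explicit amount $\tau$. When $\tau$ stays away from zero, consistency holds exactly when $m^2/n\to0$ and the subpopulation reproduces the asymptotic variance.
* **The exact rate** (Theorem 4.3). Matching upper and lower bounds show that the optimal resample size for their procedure is of order $n^{2/5}$.
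* **All resample sizes up to $n/2$** (Theorem 4.4). The difference of the statistics of two disjoint subsamples is consistent throughout this range. Its rate improves from $n^{-1/5}$ to $n^{-1/2}$.

I know of no earlier convergence rate for a bootstrap of linear spectral statistics in this regime. The closest quantitative result concerns the unconditional CLT, for which Cui, Hu, Bai and Hu (2025) obtain the rate $n^{-1/2+\epsilon}$ under ten moments.

Several ideas used here are classical. Sampling without replacement with $m=o(n)$, and its relation to sampling with replacement, were studied by Politis and Romano (1994) and Bickel, Götze and van Zwet (1997). Su (2026) finds variance inflation caused by ties for Betti curves. Differences of subsamples are familiar from half-sampling (McCarthy, 1969) and from permutation tests for asymptotically linear statistics (Chung and Romano, 2013). Linear spectral statistics are in general not asymptotically linear in the observations, so the range $m\asymp n$ needs a separate argument.

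## 2. Preliminaries

We write $\|\cdot\|_{S_k}$ for the Schatten norms, $\|\cdot\|$ for the operator norm and $\mu^\Sigma$ for the spectral distribution of $\Sigma$. The Kolmogorov metric is $d_K$. The metric $d_{BL}$ is defined by the 1-Lipschitz test functions bounded by 1. The letter $d$ stands for either metric.

*Model assumptions.* Let $Y_i=A_nX_i$, where the $X_i=(X_{ik})_{k\ge1}$ are iid, so that $\Sigma_n=A_nA_n^\top$. The following assumptions are always in force.

* **(A1)** $A_n$ is a $p\times\infty$ matrix with $\|A_n\|\le K$.
* **(A2)** $K^{-1}\le p/n\le K$.
* **(A3)** The $X_{ik}$ are iid with a fixed law, mean 0, variance 1 and $\kappa=\mathbb EX_{11}^4-3<\infty$.

Explicit rates use one more assumption.

* **(A4)** $\mathbb EX_{11}^8<\infty$.

Unless stated otherwise, $f\in C_c^\infty(\mathbb R)$ is real. Other test functions are treated in Corollary 4.5 and Remark 4.6. Positive constants $c,C,m_0$ depend only on $K$, $f$, the law of $X_{11}$ and, where it occurs, a lower bound $c_0>0$.

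By the Helffer–Sjöstrand formula, there is a compactly supported complex measure $\omega$ on $\mathbb C$, symmetric under conjugation, such that
$$
f'(x)=\int\frac{\omega(dz)}{x-z},\qquad \int|\Im z|^{-k}\,|\omega|(dz)<\infty\quad\text{for all }k. \tag{2.1}
$$
Its density is $\pi^{-1}\bar\partial F$, where $F$ is an almost analytic extension of $f'$.

A *model* $(A,N)$ consists of an $r\times\infty$ matrix $A$ and a sample size $N$. Put $\Sigma=AA^\top$. Let $\underline m$ be the Stieltjes transform solving the Marčenko–Pastur equation
$$
-\frac1{\underline m(z)}=z-\frac rN\int\frac{t\,\mu^\Sigma(dt)}{1+t\underline m(z)}
$$
(Silverstein, 1995). It belongs to a probability measure on $[0,\|\Sigma\|(1+\sqrt{r/N})^2]$. Define
$$
b(z)=-z\underline m(z),\qquad R(z)=(b(z)\Sigma-z)^{-1},\qquad g(z)=N^{-1}\operatorname{tr}\Sigma R(z).
$$
The equation then reads $b=1/(1+g)$. With $b_i=b(z_i)$ and $R_i=R(z_i)$, set
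$$
a(z_1,z_2)=\frac{b_1b_2}N\operatorname{tr}\Sigma R_1\Sigma R_2,\qquad
h(z_1,z_2)=\frac{b_1b_2}N\sum_k(A^\top R_1A)_{kk}(A^\top R_2A)_{kk}.
$$
The asymptotic variance and the effect of one tie are
$$
\sigma^2=\iint\{-2\log(1-a)+\kappa h\}\,\omega(dz_1)\,\omega(dz_2),\qquad
\tau=\int\{\log(1+2g)-2\log(1+g)\}\,\omega(dz). \tag{2.2}
$$
The appendix shows that both are well defined and bounded, and that $\sigma^2\ge0$.

Finally, for a real symmetric operator $B$ of finite rank on $\ell^2$, let $\zeta(B)=X_1^\top BX_1-\operatorname{tr}B$. Our error bounds use the nonincreasing sequence given by
$$
\varepsilon_N^2=\frac1N+\sup_{\|B\|_{S_2}\le1}\mathbb E\min\{\zeta(B)^2,\zeta(B)^4/N\}.
$$

**Lemma 2.1.**

(a) *We have $\varepsilon_N\to0$. Under (A4), $\varepsilon_N\le CN^{-1/2}$.*

(b) *If $f''\ge c_1$ on $[0,\|\Sigma\|\{(1+\sqrt{r/N})^2+2r/N\}]$, then $\tau\ge c_1(N^{-1}\operatorname{tr}\Sigma)^2$. Equality holds if $f''=c_1$ on this interval.*

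## 3. Representative subpopulations and the paired bootstrap

Let $\Pi_n:\mathbb R^p\to\mathbb R^q$ be a coordinate projection, where $q=\lfloor mp/n\rfloor$. Denote the quantities (2.2) by $\sigma_n^2,\tau_n$ for the model $(A_n,n)$, and by $\tilde\sigma_n^2,\tilde\tau_n$ for the model $(\Pi_nA_n,m)$. Put
$$
\delta_n=|\sigma_n^2-\tilde\sigma_n^2|.
$$
We take $\Pi_n$ deterministic unless stated otherwise. All constants are uniform in $\Pi_n$. A random projection independent of the data is therefore covered by conditioning, with convergence of $\delta_n$ and of $\rho_n$ below understood in probability.

To control $\delta_n$ for all $f$ at once, define for an $r\times\infty$ matrix $A$
$$
\varphi_A(s)=\frac1r\operatorname{tr}e^{is\Sigma},\qquad
\theta_A(s,t)=\frac1r\sum_k(A^\top e^{is\Sigma}A)_{kk}(A^\top e^{it\Sigma}A)_{kk},
$$
and let
$$
\rho_n=\iint\frac{|\varphi_{A_n}(s)-\varphi_{\Pi_nA_n}(s)|+|\kappa|\,|\theta_{A_n}(s,t)-\theta_{\Pi_nA_n}(s,t)|}{(1+|s|)^3(1+|t|)^3}\,ds\,dt .
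$$

**Condition 3.1.** *The subpopulation is representative in the sense that $\rho_n\to0$.*

If $\kappa=0$, this is equivalent to $d_{BL}(\mu^{\Sigma_n},\mu^{\Pi_n\Sigma_n\Pi_n^\top})\to0$, by Lévy's continuity theorem. That is only the first half of the condition of Dette and Rohde. If $\kappa\ne0$, the term $\theta_A$ supplies the eigenvector condition anticipated in their Remark 4.8.

**Lemma 3.2.** *We have $\delta_n+|\tau_n-\tilde\tau_n|\le C(\rho_n+m^{-1})$.*

**Example 3.3 (Diagonal models).** Let $A_n=(\Sigma_n^{1/2},0)$ with $\Sigma_n$ diagonal, and select the coordinates uniformly without replacement. Both $\varphi$ and $\theta$ are averages of bounded numbers over the coordinates. Hence $\mathbb E\rho_n\le Cm^{-1/2}$.

**Example 3.4 (Linear processes).** Let the coordinates of $Y_i$ be consecutive values of a linear process with coefficients $(c_j)_{j\in\mathbb Z}$ and bounded transfer function. Select $q$ consecutive coordinates. We show in Appendix A that
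$$
\rho_n\le C\Big(\sum_j\min\{|j|/q,1\}\,c_j^2\Big)^{1/2}. \tag{3.1}
$$
Thus Condition 3.1 holds whenever $m\to\infty$, and $\rho_n=O(m^{-1/2})$ if $\sum|j|c_j^2<\infty$. Dette and Rohde verify their hypotheses for this example under $\sum j^2c_j^2<\infty$ and $\kappa=0$.

For a list $I=(i_1,\dots,i_m)$ of indices, write
$$
T[I]=\operatorname{tr}f\Big(\frac1m\sum_{l=1}^m\Pi_nY_{i_l}(\Pi_nY_{i_l})^\top\Big).
$$

**Algorithm 3.5 (Dette and Rohde).** Draw $I$ uniformly with replacement from $\{1,\dots,n\}$ and put $T^*=T[I]$. For $m^2\le n$, let $\overline T$ be the $\lceil m/2\rceil$-th order statistic of the values of $T[\cdot]$ on the first $m$ disjoint blocks of length $m$. Output $T^*-\overline T$.

**Algorithm 3.6 (Paired bootstrap).** Draw $2m\le n$ indices uniformly without replacement. Let $I$ consist of the first $m$ and $I'$ of the others. Output
$$
D^*=(T[I]-T[I'])/\sqrt2 .
$$

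One replication of either algorithm costs $O(m^3)$ operations.

## 4. Probabilistic properties of the two bootstraps

Let $\mathcal L^*$ denote the conditional law given the data. For a resampled statistic $W^*$, define
$$
\operatorname{err}_d(W^*)=\mathbb E\,d\big(\mathcal L^*(W^*),\mathcal L(T_n-\mathbb ET_n)\big).
$$
We call $W^*$ *consistent* if $\operatorname{err}_{d_{BL}}(W^*)\to0$. This is the same as convergence of the distance to zero in probability. Put
$$
e_m=\mathbb ET[(1,\dots,m)],\qquad \lambda=\frac{m(m-1)}{2n}.
$$
Below, $Z$ is standard normal and $P_\lambda$ is an independent Poisson variable with mean $\lambda$.

### 4.1. The effect of ties

**Theorem 4.1 (Gaussian–Poisson approximation).**

(a) *If $m\ge m_0$ and $m^2\le Kn$, then*
$$
\mathbb E\,d_{BL}\big(\mathcal L^*(T^*-e_m),\mathcal L(\tilde\sigma_nZ+\tilde\tau_nP_\lambda)\big)\le C\min\{\varepsilon_m/\tilde\sigma_n^2,\ \varepsilon_m^{1/3}\}.
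$$

(b) *Suppose that $m^2/n\to\infty$, $m=o(n)$ and $\liminf|\tilde\tau_n|>0$. If $T^{**}$ is a conditionally independent copy of $T^*$, then*
$$
\frac{T^*-T^{**}}{\tilde\tau_n\sqrt{2\lambda}}\Rightarrow\mathcal N(0,1).
$$

**Theorem 4.2 (Characterization of consistency).** *Let $m\to\infty$ and $m=o(n)$.*

(a) *If $m^2/n\to0$ and $\delta_n\to0$, then $T^*-\overline T$ is consistent.*

(b) *Suppose that $\liminf|\tilde\tau_n|>0$. If $T^*-C_n$ is consistent for some function $C_n$ of the data, then $m^2/n\to0$ and $\delta_n\to0$.*

Lemma 2.1(b) verifies the hypothesis on $\tilde\tau_n$ for strongly convex $f$, provided $q^{-1}\operatorname{tr}\Pi_n\Sigma_n\Pi_n^\top$ stays away from zero. For linear $f$ one has $\tilde\tau_n=0$.

### 4.2. The optimal resample size

**Theorem 4.3 (Exact rate).** *Assume (A4) and $m_0\le m\le\sqrt n$. Let $d$ be $d_K$ or $d_{BL}$.*

(a) *If $\sigma_n,\tilde\sigma_n,|\tilde\tau_n|\ge c_0$, then*
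$$
c\Big(\frac1{\sqrt m}+\frac{m^2}n+\delta_n\Big)\le\operatorname{err}_d(T^*-\overline T)\le C\Big(\frac1{\sqrt m}+\frac{m^2}n+\delta_n\Big).
$$
*The upper bound needs only $\sigma_n\ge c_0$.*

(b) *Let $\Pi_n$ be possibly random with $\mathbb E\rho_n\le Km^{-1/2}$, and let $\sigma_n,|\tau_n|\ge c_0$. Then the error has exact order $m^{-1/2}+m^2/n$. Its smallest order is $n^{-1/5}$, attained precisely for $m\asymp n^{2/5}$.*

### 4.3. The paired bootstrap

**Theorem 4.4 (All resample sizes).** *Let $m_0\le m\le n/2$.*

(a) *If $m\to\infty$, then $D^*$ is consistent if and only if $\delta_n\to0$.*

(b) *If $\sigma_n\ge c_0$, then for $d=d_K$ and $d=d_{BL}$,*
$$
\operatorname{err}_d(D^*)\le C(\varepsilon_m+\delta_n).
$$
*If in addition (A4) holds and $\mathbb E\rho_n\le Km^{-1/2}$, the error is at most $Cm^{-1/2}$. For $m\asymp n$ it is $O(n^{-1/2})$.*

Using $B$ replications adds $O(B^{-1/2})$ to the Kolmogorov error. In the last setting, $B\asymp m\asymp n^{3/4}$ gives total error $O(n^{-3/8})$ with $O(n^3)$ operations, the order needed to diagonalize $\widehat\Sigma_n$ once.

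**Corollary 4.5 (Sobolev test functions).** *Let $m\to\infty$, assume Condition 3.1, and let $f\in H^s(\mathbb R)$ with $s>3/2$. Then $D^*$ is consistent for $m\le n/2$, and $T^*-\overline T$ is consistent for $m=o(\sqrt n)$.*

The proofs have three main steps.

(i) We condition on the $m$ selected pairs of observations. Then $D^*$ is an odd function of $m$ independent signs, and Stein's method applies conditionally. We use the interpolation of Chatterjee (2008) and the monotonicity argument of Shao and Zhang (2019); see also Lachièze-Rey and Peccati (2017).

(ii) The error terms are averaged over the data. This uses the second-moment form of fluctuation averaging (Erdős, Yau and Yin, 2011). The variance is identified by a quantitative version of the two-resolvent calculation of Bai and Silverstein (2004).

(iii) For sampling with replacement, we replace repeated observations by fresh ones, one tie at a time. Each double point contributes $\tilde\tau_n$, up to a small error.

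**Remark 4.6 (Localization).** Suppose that $f$ is smooth near a compact interval which contains the spectrum of each matrix involved with probability tending to one. The consistency statements then hold with target $T_n(f)-\mathbb ET_n(\chi f)$, where $\chi$ is a smooth cutoff equal to one on that interval. This is the situation of Dette and Rohde. Their deterministic centering differs from $\mathbb ET_n(\chi f)$ by $o(1)$, because both produce centered normal limits, by Zou et al. (2022) and Proposition B.1 below. Thus Theorem 4.2(a) contains their theorem.

Under (A4) the rates also extend to every $f\in C^\infty(\mathbb R)$. Tikhomirov (2018, Corollary 2) gives the following bound. If $V_1,\dots,V_N$ are iid centered isotropic vectors in $\mathbb R^r$, with $N\ge2r$ and uniformly bounded eighth moments of their one-dimensional marginals, then
$$
\Big\|N^{-1}\sum_iV_iV_i^\top\Big\|\le C\big(1+N^{-1}\max_i|V_i|^2\big)
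$$
with probability at least $1-1/r$. Write $A=\Sigma^{1/2}O$ with $OO^\top=I_r$, take $V_i=OX_i$, and add observations if $N<2r$. By (A.1) below, $\mathbb P(|V_i|^2>2r)\le Cr^{-2}$. In both of our models, the sample covariance matrix therefore has norm at most a constant $K_1$ with probability $1-O(1/N)$.

Choose $\chi=1$ on $[0,2K_1]$. For $m\le\sqrt n$, triple ties have probability $O(1/m)$. Hence the cutoff changes each of $T_n$, $T^*$, $D^*$ and any single block statistic with probability $O(1/m)$. The proof of Theorem 4.3 uses the blocks only through a Kolmogorov bound for their common law. So Theorems 4.3 and 4.4 remain valid, with the centering and the quantities (2.2) computed from $\chi f$.

## 5. An application to testing the identity hypothesis

Dette and Rohde test $H_0:\Sigma_n=I_p$ with $T_n=\operatorname{tr}(\widehat\Sigma_n-I_p)^2$. Assume $H_0$, (A4), $\kappa=0$ and $p/n\to\gamma$. Then $\rho_n=0$ for every projection. Lemma 2.1(b) gives $\tilde\tau_n\to2\gamma^2$. The Gaussian result of Ledoit and Wolf (2002) identifies $\lim\sigma_n^2=4\gamma^2(1+2\gamma)$.

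Here the exact mean $\mathbb ET_n=(p^2+p)/n$ may serve as the centering. Indeed, expanding $T_n$ in the products $Y_i^\top Y_j$ gives $\operatorname{Var}T_n=O(1)$. The variable $T_n(f)-T_n(\chi f)$ thus has bounded variance and vanishes with probability $1-O(1/n)$. By Cauchy–Schwarz, its mean is $O(n^{-1/2})$.

Algorithm 3.5 consequently estimates the null distribution with error of exact order $m^{-1/2}+m^2/n$. If $m\le\sqrt n$ and $\lambda\to\lambda_0>0$, its conditional law converges to that of
$$
2\gamma\sqrt{1+2\gamma}\,Z+2\gamma^2P_{\lambda_0}.
$$
The upper quantiles are then too large, and the limiting level is strictly below the nominal one. Algorithm 3.6 has the correct limiting level for every $m\to\infty$ with $m\le n/2$.

## 6. Conclusion

The threshold $\sqrt n$ is caused by ties, and no centering removes it. Paired subsampling removes it and also dispenses with the block median. Both procedures need a subpopulation that reproduces the asymptotic variance.

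Two questions are not settled here. The lower bound $m^{-1/2}$ in Theorem 4.3 comes from the block median, so another centering may do better when $m$ is small. Also, Theorem 4.4 gives only an upper bound, which I do not claim to be sharp.

## Appendix A. Auxiliary results and further notation

Fix a model $(A,N)$ with $\|A\|\le K$ and $r\le KN$. All vectors denoted by $y$, with or without indices, are independent copies of $N^{-1/2}AX_1$. Put $S=\sum_{i\le N}y_iy_i^\top$ and $T=\operatorname{tr}f(S)$.

Spectral parameters are nonreal points of the support of $\omega$. We write $u\lesssim v$ if $u\le C\eta^{-C}v$, where $\eta$ is the minimum of 1 and the values $|\Im z|$ involved. By (2.1), such factors become constants after integration against $\omega$. For random variables, $\|\cdot\|_k$ is the $L^k$ norm.

### A.1. Quadratic forms

Expansion and Lemma B.26 of Bai and Silverstein (2010) give
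$$
\mathbb E\zeta(B)\zeta(B')=2\operatorname{tr}BB'+\kappa\sum_kB_{kk}B'_{kk},\qquad
\mathbb E\zeta(B)^4\le C\,\mathbb EX_{11}^8\,\|B\|_{S_2}^4. \tag{A.1}
$$
Both extend to infinitely many coordinates, since linear forms in $X_1$ converge in $L^4$.

*Proof of Lemma 2.1(a).* Under (A4), use (A.1). In general, truncate the entries at level $L$ and center them. Call the result $X'$, and let $\zeta'$ be its centered quadratic form. The diagonal and off-diagonal terms of $\zeta-\zeta'$ are orthogonal. For $\|B\|_{S_2}\le1$ this gives $\|\zeta-\zeta'\|_2\le C\|X_{11}-X_{11}'\|_4$, while $\mathbb E\zeta'^4\le C_L$. Now use
$$
\min\{\zeta^2,\zeta^4/N\}\le4(\zeta-\zeta')^2+16\zeta'^4/N,
$$
and let first $N$ and then $L$ tend to infinity. ∎

For a complex matrix $M$, put $\xi(M)=y^\top My-N^{-1}\operatorname{tr}\Sigma M$. Let $\xi'$ be formed with the same vector or with an independent copy. Then
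$$
\mathbb E|\xi(M)|^2\le\frac{C\|M\|_{S_2}^2}{N^2},\qquad
\mathbb E|\xi(M)|^2\min\{1,|\xi'(M')|^2\}\le\frac{C\varepsilon_N^2\|M\|_{S_2}^2(1+\|M'\|^2)}{N^2}. \tag{A.2}
$$
To see this, symmetrize the matrices and separate real and imaginary parts. The first bound follows from (A.1). For the second, use $\|M'\|_{S_2}\le C\sqrt N\|M'\|$ and
$$
x^2\min\{1,x'^2/N\}\le\min\{x^2,x^4/N\}+\min\{x'^2,x'^4/N\}.
$$

For symmetric $B,B'$ we have $\mathbb E\xi(B)\xi(B')=N^{-2}\Gamma(B,B')$, where
$$
\Gamma(B,B')=2\operatorname{tr}B\Sigma B'\Sigma+\kappa\sum_k(A^\top BA)_{kk}(A^\top B'A)_{kk},\qquad
|\Gamma(B,B')|\le C\|B\|_{S_1}\|B'\|. \tag{A.3}
$$

### A.2. Perturbations of small rank

Let $M\succeq0$, $v\in\mathbb R^r$ and $u(z)=v^\top(M-z)^{-1}v$. By (2.1) and the Sherman–Morrison formula, the derivative of $t\mapsto\operatorname{tr}f(M+tvv^\top)$ is $\int u/(1+tu)\,d\omega$. Hence
$$
\operatorname{tr}f(M+vv^\top)-\operatorname{tr}f(M)=\int\log(1+u(z))\,\omega(dz). \tag{A.4}
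$$
By interlacing, the left side is at most $\|f'\|_{L^1}$ in absolute value.

The convex cone
$$
\mathcal K_z=\{u:\ \Im u/\Im z\ge0,\ \Im(zu)/\Im z\ge0\}
$$
contains $u(z)$, $N^{-1}\operatorname{tr}\Sigma(M-z)^{-1}$ and $g(z)$. On this cone, $|1+u|\ge|\Im z|/|z|$. The first two derivatives of $\log(1+u)$ are therefore $\lesssim1$ there.

A symmetric perturbation of rank $l$ changes a resolvent by at most $2l/|\Im z|$ in $S_1$ norm. By the Efron–Stein inequality, each normalized trace of a product of resolvents and bounded deterministic matrices below has variance $\lesssim1/N$.

*Proof of Lemma 2.1(b).* We may assume $\Sigma\ne0$. The function $g$ preserves the upper half-plane, and $-zg(z)\to N^{-1}\operatorname{tr}\Sigma$ at infinity. It is thus the Stieltjes transform of a measure of that mass. Since $g=-1-1/(z\underline m)$, this measure is supported in $[0,\|\Sigma\|(1+\sqrt{r/N})^2]$.

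Approximate it weakly by finite sums $\sum_iv_i^2\delta_{x_i}$ of the same mass on that interval, and let $M=\operatorname{diag}(x_i)$. By (A.4) and dominated convergence, $\tau$ is the limit of
$$
\operatorname{tr}f(M+2vv^\top)-2\operatorname{tr}f(M+vv^\top)+\operatorname{tr}f(M).
$$
For the function $c_1x^2/2$ this equals $c_1|v|^4$. For $f-c_1x^2/2$ it is nonnegative, because the trace of a convex function is convex. ∎

### A.3. Resolvent estimates

For $u\in\mathcal K_z$, put $R_u=(\Sigma/(1+u)-z)^{-1}$ and $\Psi(u)=N^{-1}\operatorname{tr}\Sigma R_u$. Then $\|R_u\|\le1/|\Im z|$ and $\Psi(g)=g$.

**Lemma A.1.** *For $u\in\mathcal K_z$ we have $|u-g|\lesssim|u-\Psi(u)|$. Moreover, $|a|<1$ and $(1-|a|)^{-1}\lesssim1$.*

*Proof.* We may assume $\Im z>0$ and $\Sigma\ne0$. Put
$$
e=u-\Psi(u),\qquad \alpha(u)=\frac{\|\Sigma R_u\|_{S_2}^2}{N|1+u|^2},\qquad \beta(u)=\frac{\|\Sigma^{1/2}R_u\|_{S_2}^2}N.
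$$
Then $\alpha(u)\lesssim\beta(u)$, and taking imaginary parts gives
$$
(1-\alpha(u))\Im u=\beta(u)\Im z+\Im e .
$$
For $u=g$ this yields $\alpha(g)<1$ and $\alpha(g)\lesssim1-\alpha(g)$. Hence $(1-\alpha(g))^{-1}\lesssim1$. The claims on $a$ follow from $|a|^2\le\alpha(g(z_1))\alpha(g(z_2))$.

If $\alpha(u)\le1$, the resolvent identity and Cauchy–Schwarz give $|u-g|\le|e|+\alpha(g)^{1/2}|u-g|$, which suffices. If $\alpha(u)>1$, the displayed identity gives $|e|\ge\beta(u)\Im z$, so that $1\lesssim|e|$. Then $|u-g|\le|e|+|\Psi(u)|+|g|\lesssim|e|$. ∎

**Lemma A.2.** *Let $S'$ be a copy of $S$ that shares $k$ vectors with $S$, its other vectors being independent. Put $G=(S-z_1)^{-1}$ and $G'=(S'-z_2)^{-1}$. Then*
$$
\|N^{-1}\operatorname{tr}\Sigma G-g(z_1)\|_2\lesssim N^{-1/2},\qquad\|\mathbb EG-R_1\|_{S_1}\lesssim N^{1/2}, \tag{A.5}
$$
$$
\Big|\frac{b_1b_2}N\mathbb E\Gamma(G,G')-\frac{2a}{1-ka/N}-\kappa h\Big|\lesssim N^{-1/2}. \tag{A.6}
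$$

*Proof.* Let $G_i$ be the resolvent with $y_i$ omitted, and put $\beta_i=(1+y_i^\top G_iy_i)^{-1}$. Define $G_i'$ and $\beta_i'$ likewise. For any matrix $H$ and any $u\in\mathcal K_{z_1}$,
$$
\frac1N\operatorname{tr}(G-R_u)H=\frac{\operatorname{tr}\Sigma GHR_u}{N(1+u)}-\frac1N\sum_i\beta_i\,y_i^\top G_iHR_uy_i. \tag{A.7}
$$

First take $u=N^{-1}\mathbb E\operatorname{tr}\Sigma G$. By (A.2) and the rank bounds, $\|\beta_i-(1+u)^{-1}\|_2\lesssim N^{-1/2}$. If $H$ is deterministic, we may replace $\beta_i$ by $(1+u)^{-1}$ and integrate over $y_i$. The expectations of the two terms on the right of (A.7) then cancel up to an error $\lesssim N^{-1/2}\|H\|$. For $H=\Sigma$ this says $|u-\Psi(u)|\lesssim N^{-1/2}$. Lemma A.1 and the duality of $S_1$ and $S_\infty$ give (A.5).

Next take $u=g(z_1)$ and $H=\Sigma G'\Sigma$, and put $F=N^{-1}\mathbb E\operatorname{tr}G\Sigma G'\Sigma$. If $y_i$ is not shared, the same cancellation occurs. If it is shared, insert
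$$
G'=G_i'-\beta_i'G_i'y_iy_i^\top G_i'.
$$
The part containing only $G_i'$ cancels as before. The other part contributes $N^{-1}$ times
$$
\beta_i\beta_i'\,(y_i^\top G_i\Sigma G_i'y_i)\,(y_i^\top G_i'\Sigma R_1y_i).
$$
These four factors are within $L^2$ distance $\lesssim N^{-1/2}$ of $b_1$, $b_2$, $F$ and $N^{-1}\operatorname{tr}\Sigma R_2\Sigma R_1$, respectively. The first two are $\lesssim1$ deterministically. The product therefore has expectation $aF$ up to an error $\lesssim N^{-1/2}$. Thus
$$
|b_1b_2F(1-ka/N)-a|\lesssim N^{-1/2},
$$
and Lemma A.1 allows us to divide by $1-ka/N$.

It remains to treat the term with $\kappa$. For a column $v$ of $A$, we have $v^\top(G-G_i)v=-\beta_i(v^\top G_iy_i)^2$. Efron–Stein gives $\operatorname{Var}(v^\top Gv)\lesssim|v|^4/N$. The sum of $|v|^4$ over all columns is at most $K^2\operatorname{tr}\Sigma\le CN$. In the diagonal part of $N^{-1}\mathbb E\Gamma(G,G')$ we may therefore replace $G,G'$ by their means, with error $\lesssim1/N$. By (A.5), replacing the means by $R_1,R_2$ costs $\lesssim N^{-1/2}$. ∎

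### A.4. Proofs for Section 3

*Proof of Lemma 3.2.* Suppose that a function $\phi$ on $[0,K^2]$ and its first three derivatives are $\lesssim1$. A compactly supported $C^3$ extension gives $\phi(x)=\int e^{isx}\check\phi(s)\,ds$ with $|\check\phi(s)|\lesssim(1+|s|)^{-3}$.

Let $\tilde b,\tilde g$ belong to the small model. Apply this representation to $(\tilde b(z)x-z)^{-1}$ and to the products occurring in $\Psi$ and $a$, and note that $|q/m-p/n|\le1/m$. With $\tilde b$ held fixed, the expressions for $\Psi(\tilde g)$, $a$ and $\kappa h$ in the two models differ by $\lesssim\rho_n+1/m$. Lemma A.1 then gives $|\tilde g-g|+|\tilde b-b|\lesssim\rho_n+1/m$. The same bound follows for the differences of $a$ and of $\kappa h$. Insert these bounds in (2.2) and use $(1-|a|)^{-1}\lesssim1$ in both models. ∎

*Proof of (3.1).* Let $\mathcal C$ be convolution by $(c_j)$ on $\ell^2(\mathbb Z)$, and put $\Lambda=\mathcal C\mathcal C^\top$. Let $Q$ project onto $r$ consecutive coordinates. Then $A=Q\mathcal C$, $\Sigma=Q\Lambda Q$ and
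$$
l_r^2:=\|Q\mathcal C-\mathcal CQ\|_{S_2}^2=2\sum_j\min\{|j|,r\}c_j^2 .
$$
Duhamel's formula gives
$$
\|e^{is\Sigma}Q-Qe^{is\Lambda}\|_{S_2}\le|s|\,\|Q\Lambda(1-Q)\|_{S_2}\le C|s|\,l_r.
$$
Consequently $\|A^\top e^{is\Sigma}A-Q\mathcal C^\top e^{is\Lambda}\mathcal C\|_{S_2}\le C(1+|s|)l_r$. The operators $e^{is\Lambda}$ and $\mathcal C^\top e^{is\Lambda}\mathcal C$ have constant diagonals. By Cauchy–Schwarz, $\varphi_A$ and $\theta_A$ are within $C(1+|s|+|t|)l_r/\sqrt r$ of functions that do not depend on $r$. Since $l_r/\sqrt r$ is nonincreasing, (3.1) follows. ∎

## Appendix B. Proof of Theorem 4.4

Take $2N$ vectors $y_j^+,y_j^-$, $j\le N$, and let $\mathcal G$ be the σ-field they generate. For $s\in\{+,-\}^N$, put
$$
T(s)=\operatorname{tr}f\Big(\sum_jy_j^{s_j}(y_j^{s_j})^\top\Big),\qquad D(s)=\frac{T(s)-T(-s)}{\sqrt2}.
$$
From now on $s$ and $s'$ are uniform sign vectors, independent of each other and of $\mathcal G$.

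**Proposition B.1.** *We have $\sigma^2\ge0$ and $|\operatorname{Var}T-\sigma^2|\le C\varepsilon_N$. For both metrics,*
$$
d\big(\mathcal L(T-\mathbb ET),\mathcal N(0,\sigma^2)\big)+\mathbb E\,d\big(\mathcal L(D(s)\mid\mathcal G),\mathcal N(0,\sigma^2)\big)\le C\varepsilon_N/\sigma^2 .
$$
*For $d=d_{BL}$, the left side is also at most $C\varepsilon_N^{1/3}$.*

### B.1. A normal approximation lemma

**Lemma B.2.** *Let $W,U_j,V_j$ be bounded random variables with $\mathbb E[\sum_jV_j\mid W]=W$. Suppose that, for each $j$, the vectors $(W,U_j,V_j)$ and $(W-U_j,-U_j,-V_j)$ have the same law. Put $\Theta=\frac12\sum_jU_jV_j$. Then $\mathbb E\Theta=\mathbb EW^2$, and for $v>0$,*
$$
d_K(\mathcal L(W),\mathcal N(0,v))\le\frac{\mathbb E|\Theta-v|}v+\frac2v\,\mathbb E\Big|\sum_jU_j|V_j|\Big|,
$$
$$
d_{BL}(\mathcal L(W),\mathcal N(0,v))\le\frac{\mathbb E|\Theta-v|}{\sqrt v}+\frac1{2v}\sum_j\mathbb EU_j^2|V_j|.
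$$

*Proof.* The hypotheses give $\mathbb EW\phi(W)=\frac12\sum_j\mathbb EV_j\{\phi(W)-\phi(W-U_j)\}$. Taking $\phi(w)=w$ proves the first claim. In general,
$$
\mathbb E\{\phi'(W)-W\phi(W)\}=\mathbb E\phi'(W)(1-\Theta)-\frac12\sum_j\mathbb EV_j\int_{-U_j}^0\{\phi'(W+t)-\phi'(W)\}\,dt.
$$
By scaling, take $v=1$. We use the standard properties of the solution $\phi$ of Stein's equation (Chen, Goldstein and Shao, 2011, Lemmas 2.3 and 2.4).

For a 1-Lipschitz test function, $|\phi'|\le1$ and $|\phi''|\le2$. This proves the second bound, even for the Wasserstein metric.

For the indicator of $(-\infty,x]$, we have $|\phi'|\le1$, and $w\phi(w)$ is increasing and bounded by 1 in absolute value. The function $\vartheta(w)=w\phi(w)+\mathbf 1\{w>x\}$ is thus increasing and bounded by 2. Its increments dominate those of $\phi'$ in absolute value. The last sum is therefore bounded in absolute value by
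$$
\frac12\sum_j\mathbb E|V_j|U_j\{\vartheta(W)-\vartheta(W-U_j)\}=\mathbb E\,\vartheta(W)\sum_jU_j|V_j|.\qquad∎
$$

### B.2. Proof of Proposition B.1

*Step 1: two couplings.* For a sign vector $t$, let $\Delta_j(t)$ be the value of $T(t)$ with $t_j$ set to $+$, minus its value with $t_j$ set to $-$. It does not depend on $t_j$.

In the first case, take $W=T(+,\dots,+)-\mathbb ET$. Let $t^j$ have its first $j$ entries negative and the rest positive, and put
$$
U_j=\Delta_j(+,\dots,+),\qquad V_j=\Delta_j(t^j).
$$
Then $\sum_jV_j=T(+,\dots,+)-T(-,\dots,-)$, which gives the first hypothesis of Lemma B.2. Exchanging $y_j^+$ and $y_j^-$ gives the second.

In the second case, take $W=D(s)$ and work conditionally on $\mathcal G$. Put $\nabla_j(t)=\{\Delta_j(t)+\Delta_j(-t)\}/\sqrt2$ and $t^j=(s_1',\dots,s_j',s_{j+1},\dots,s_N)$. Define
$$
U_j=s_j\nabla_j(s),\qquad V_j=\tfrac12s_j\nabla_j(t^j).
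$$
Telescoping gives $D(s)-D(s')=\frac12\sum_j(s_j-s_j')\nabla_j(t^j)$. Now $D$ is odd, and $\nabla_j(t^j)$ does not depend on $s_j'$. Averaging over $s'$ thus gives the first hypothesis. Reversing $s_j$ gives the second.

In both cases the unconditional mean of $\Theta$ is $\operatorname{Var}T$. All remaining estimates are unconditional and apply to both cases. We regard $(y_j^+,y_j^-,s_j,s_j')$ as the $j$-th of $N$ independent blocks.

*Step 2: linearization.* Put
$$
L_j(B)=(y_j^+)^\top By_j^+-(y_j^-)^\top By_j^-,\qquad\psi(x)=\max\{-1,\min\{1,x\}\}.
$$
The bounds (A.2) also hold for $L_j$. Let $G(z)$ be the resolvent of the sum of the $N-1$ terms common to the two matrices in $\Delta_j(t)$. Expand (A.4) around $N^{-1}\operatorname{tr}\Sigma G$. The constant terms cancel, and the linear terms give $L_j(B)$ with
$$
B=\int\frac{G(z)}{1+N^{-1}\operatorname{tr}\Sigma G(z)}\,\omega(dz). \tag{B.1}
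$$
Each Taylor remainder is $\lesssim\min\{|\xi(G)|,|\xi(G)|^2\}$. Also, $|x-\psi(x)|\le\min\{|x|,x^2\}$. By (A.2),
$$
\|U_j-\iota_j\psi(L_j(B_j))\|_2+\|V_j-\iota_j\psi(L_j(B_j'))\|_2\le C\varepsilon_NN^{-1/2}. \tag{B.2}
$$
Here $\iota_j=1$ in the first case and $\iota_j=s_j$ in the second. The matrices $B_j,B_j'$ are linear combinations of at most two matrices (B.1). They are real symmetric, have bounded operator norm and are independent of block $j$. By the rank bound, changing any other block changes them by at most $C$ in $S_1$ norm.

All the variables in (B.2) have $L^2$ norm $O(N^{-1/2})$. Moreover $|U_j|\le C$ by interlacing, so (A.2) and (B.2) give $\|U_j^2\|_2\le C\varepsilon_NN^{-1/2}$. Hence
$$
\sum_j\mathbb EU_j^2|V_j|\le C\varepsilon_N. \tag{B.3}
$$

*Step 3: averaging.* Let $\eta_j$ be either
$$
\psi(L_j(B_j))\,\psi(L_j(B_j'))\qquad\text{or}\qquad\iota_j\,\psi(L_j(B_j))\,|\psi(L_j(B_j'))|.
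$$
By (B.2), $\sum_j\eta_j$ approximates $\sum_jU_jV_j$ or $\sum_jU_j|V_j|$, respectively, within $C\varepsilon_N$ in $L^1$.

Let $\mathbb E_j$ integrate out block $j$ only, and put $Q_j=1-\mathbb E_j$. These are commuting orthogonal projections on $L^2$. Thus $\langle Q_i\eta_i,Q_j\eta_j\rangle=\langle Q_iQ_j\eta_i,Q_iQ_j\eta_j\rangle$, and
$$
\Big\|\sum_jQ_j\eta_j\Big\|_2^2\le\sum_j\|\eta_j\|_2^2+\sum_{i\ne j}\|Q_i\eta_j\|_2^2. \tag{B.4}
$$
By (A.2), $\|\eta_j\|_2^2\le C\varepsilon_N^2/N$. Replace block $i\ne j$ by an independent copy, and mark the resulting quantities with a hat. Then
$$
|\eta_j-\hat\eta_j|\le|L_j(B_j-\hat B_j)|\,|\psi(L_j(B_j'))|+|\psi(L_j(\hat B_j))|\,|L_j(B_j'-\hat B_j')|.
$$
The matrix differences have bounded $S_2$ norm. Therefore (A.2) gives
$$
\|Q_i\eta_j\|_2^2\le\|\eta_j-\hat\eta_j\|_2^2\le C\varepsilon_N^2/N^2.
$$
The right side of (B.4) is thus at most $C\varepsilon_N^2$.

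For the second choice of $\eta_j$, exchanging $y_j^+$ and $y_j^-$ shows that $\mathbb E_j\eta_j=0$. For the first choice, removing $\psi$ gives
$$
\mathbb E_j\eta_j=2N^{-2}\Gamma(B_j,B_j')+O(\varepsilon_N/N).
$$
By (A.3), changing one block changes $\Gamma(B_j,B_j')$ by at most $C$, so its variance is at most $CN$. Altogether,
$$
\mathbb E\Big|\sum_jU_j|V_j|\Big|\le C\varepsilon_N,\qquad
\mathbb E\Big|\Theta-N^{-2}\sum_j\mathbb E\Gamma(B_j,B_j')\Big|\le C\varepsilon_N. \tag{B.5}
$$
In particular, $\mathbb E|\Theta-\operatorname{Var}T|\le C\varepsilon_N$ in both cases.

*Step 4: the variance.* Use (B.5) in the first case. The matrices $B_j$ and $B_j'$ are built from samples that share $N-j$ vectors. Add a fresh vector to each sample, which changes $N^{-1}\Gamma(B_j,B_j')$ by $O(1/N)$. Lemma A.2 gives
$$
\operatorname{Var}T=\iint\Big\{\frac1N\sum_{k=0}^{N-1}\frac{2a}{1-ka/N}+\kappa h\Big\}\,\omega(dz_1)\,\omega(dz_2)+O(\varepsilon_N).
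$$
By Lemma A.1, the Riemann sum differs from $-2\log(1-a)$ by $\lesssim1/N$. Hence $|\operatorname{Var}T-\sigma^2|\le C\varepsilon_N$. Replacing $A$ by the direct sum of $l$ copies and $N$ by $lN$ leaves $\sigma^2$ unchanged. Letting $l\to\infty$ shows that $\sigma^2\ge0$.

Lemma B.2 with $v=\sigma^2$, together with (B.3) and (B.5), now gives the bound $C\varepsilon_N/\sigma^2$. Each of the two $d_{BL}$ terms is also at most $\sqrt{\operatorname{Var}T}+\sigma\le2\sigma+C\varepsilon_N^{1/2}$. Using this when $\sigma\le\varepsilon_N^{1/3}$ proves the last assertion. ∎

### B.3. Completion of the proof

In Algorithm 3.6, exchange the $j$-th entries of $I$ and $I'$ with probability $1/2$, independently over $j$. This does not change the resampling law. Given the indices, the $2m$ selected observations are iid. Hence $\mathcal L^*(D^*)$ is an average of conditional laws of the kind in Proposition B.1, for the model $(\Pi_nA_n,m)$.

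By convexity of $d$, the bounds of that proposition hold for $\mathbb E\,d(\mathcal L^*(D^*),\mathcal N(0,\tilde\sigma_n^2))$. Apply the proposition also to $(A_n,n)$, and note that $\varepsilon_n\le\varepsilon_m$. This gives
$$
\big|\operatorname{err}_{d_{BL}}(D^*)-d_{BL}\big(\mathcal N(0,\tilde\sigma_n^2),\mathcal N(0,\sigma_n^2)\big)\big|\le C\varepsilon_m^{1/3},
$$
which proves (a).

Part (b) is trivial if $\delta_n\ge c_0^2/2$. Otherwise both variances lie in $[c_0^2/2,C]$, and the two normal laws are at distance at most $C\delta_n$. The first bound of Proposition B.1 then gives the claim. The explicit rate follows from Lemmas 2.1(a) and 3.2. ∎

## Appendix C. Proofs of Theorems 4.1–4.3

In this appendix, $S$, $T$ and $g$ refer to the model $(\Pi_nA_n,m)$.

Let $P$ be the number of pairs of draws in Algorithm 3.5 that give the same index. The corresponding indicators are pairwise independent, so $\mathbb EP=\lambda$ and $\operatorname{Var}P\le\lambda$. Each indicator is independent of the family of indicators of disjoint pairs. The Chen–Stein bound (Arratia, Goldstein and Gordon, 1989, Theorem 1) is $\min\{1,\lambda^{-1}\}$ times the sum of two terms, each at most $\binom m2\,2m/n^2$ here. Therefore
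$$
d_{TV}(\mathcal L(P),\mathcal L(P_\lambda))\le4m/n. \tag{C.1}
$$

### C.1. Two lemmas on resampling

**Lemma C.1.** *For $m\le n$,*
$$
\mathbb E\,d_K(\mathcal L^*(T^*),\mathcal L(T^*))\le C\sqrt{m/n},\qquad
\mathbb E\,d_{BL}(\mathcal L^*(T^*),\mathcal L(T^*))\le C\sqrt{(1+\operatorname{Var}T^*)\,m/n}.
$$
*The first bound holds for every measurable $f$.*

*Proof.* We use the blocking device of Hoeffding (1963). Permute the data at random and form $k=\lfloor n/m\rfloor$ disjoint blocks of length $m$. Generate $k$ independent copies of the pattern of ties, and fill the $l$-th pattern with distinct observations from the $l$-th block. Each resulting statistic has conditional law $\mathcal L^*(T^*)$. Unconditionally, they are iid with law $\nu=\mathcal L(T^*)$.

By convexity it suffices to bound $\mathbb E\,d(\nu_k,\nu)$, where $\nu_k$ is their empirical law. For $d_K$, use the Dvoretzky–Kiefer–Wolfowitz inequality. For $d_{BL}$, integration by parts bounds the contribution of an interval $J=(x,x+1]$ by
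$$
|(\nu_k-\nu)(J)|+\int_J|(\nu_k-\nu)((x,t])|\,dt.
$$
This has mean at most $2\sqrt{\nu(J)/k}$. For a partition of the line into unit intervals, Cauchy–Schwarz gives $\sum_J\sqrt{\nu(J)}\le C(1+\operatorname{Var}T^*)^{1/2}$. ∎

Given the pattern of ties, the bootstrap matrix is distributed as $S_w=\sum_iw_iy_iy_i^\top$. The weights are positive integers with $\sum_iw_i=m$ and $\sum_i\binom{w_i}2=P$. To *split* a point of weight $k$ means to reduce its weight to one and add $k-1$ fresh vectors of weight one.

**Lemma C.2.** *Splitting a point of weight $k$ changes $\operatorname{tr}f(S_w)$ by at most $Ck$. If $k=2$ and the result is $S_{w'}$, then*
$$
\mathbb E\,|\operatorname{tr}f(S_w)-\operatorname{tr}f(S_{w'})-\tilde\tau_n|\le C(m^{-1/2}+P/m).
$$

*Proof.* The first claim follows from interlacing. For the second, write $S_w=M+2yy^\top$ and $S_{w'}=M+yy^\top+y'y'^\top$. By (A.4), the difference of the traces is
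$$
\int\{\log(1+2u)-\log(1+u)-\log(1+u')\}\,d\omega,
$$
where $u=y^\top(M-z)^{-1}y$ and $u'=y'^\top(M+yy^\top-z)^{-1}y'$. At least $m-2P$ weights equal one. Both $M$ and $M+yy^\top$ therefore differ from a copy of $S$ by a matrix of rank $O(P)$. By (A.2) and (A.5),
$$
\mathbb E|u-g|+\mathbb E|u'-g|\lesssim m^{-1/2}+P/m.
$$
Comparison with (2.2) finishes the proof. ∎

### C.2. Proof of Theorem 4.1

(a) Split all multiple points. The resulting statistic is a copy of $T$ independent of the pattern, and $|T^*-T|\le CP$. In particular, $\operatorname{Var}T^*\le C$.

A weight of at least three occurs with probability at most $m^3/n^2\le C/m$. On the complementary event there are exactly $P$ splits, and Lemma C.2 gives
$$
\mathbb E\big[\,|T^*-T-\tilde\tau_nP|\ \big|\ w\big]\le C(Pm^{-1/2}+P^2/m).
$$
Now combine (C.1), Proposition B.1 and Lemma C.1. The errors $\sqrt{m/n}\le Cm^{-1/2}\le C\varepsilon_m$ are absorbed in the stated bound.

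(b) Let $n_k$ be the number of points of weight $k$, and let $F=\mathbb E[T^*\mid w]$, which is a function of $(n_k)$. Primes refer to $T^{**}$. Efron–Stein, (A.4) and (A.2) give
$$
\operatorname{Var}(T^*\mid w)\le\frac Cm\sum_iw_i^2=C(1+2P/m).
$$
Hence $T^*-T^{**}=F-F'+O_{\mathbb P}(1)$.

Split points in both patterns until each has $\min\{n_k,n_k'\}$ points of weight $k$, for all $k\ge2$. Splitting does not increase $P$. With $\Upsilon=\sum_{k\ge3}k^2|n_k-n_k'|$, Lemma C.2 yields
$$
|F-F'-\tilde\tau_n(n_2-n_2')|\le C\Big(\frac1{\sqrt m}+\frac{P+P'}m\Big)|n_2-n_2'|+C\Upsilon.
$$
Also, $|(P-P')-(n_2-n_2')|\le\Upsilon$.

Deleting one draw changes $n_k$ by at most one, and only if at least $k-1$ other draws agree with it. By Efron–Stein,
$$
\operatorname{Var}n_k\le m(m/n)^{k-1}/(k-1)!.
$$
Thus $\mathbb E\Upsilon\le Cm^{3/2}/n=o(\sqrt\lambda)$. Since $P/m\to0$ in probability and $P-P'=O_{\mathbb P}(\sqrt\lambda)$, we obtain
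$$
T^*-T^{**}=\tilde\tau_n(P-P')+o_{\mathbb P}(\sqrt\lambda).
$$
The claim follows from (C.1) and the CLT for Poisson variables. ∎

### C.3. Proof of Theorem 4.2

(a) By Proposition B.1 and the boundedness of $\tilde\sigma_n$, we have $\limsup\mathbb P(\pm(T-e_m)>x)<1/2$ for every $x>0$. The block statistics are iid copies of $T$. Chebyshev's inequality for their empirical distribution function gives $\overline T-e_m\to0$ in probability. Now apply Theorem 4.1(a) with $\lambda\to0$, and Proposition B.1 for $(A_n,n)$.

(b) Pass to a subsequence along which $\lambda\to\lambda_0\in[0,\infty]$, $\tilde\sigma_n\to\sigma_0$ and $\tilde\tau_n\to\tau_0\ne0$. Consistency makes $T^*-C_n$ tight, and hence also $T^*-T^{**}$. Theorem 4.1(b) therefore excludes $\lambda_0=\infty$.

For a law $\nu$ with characteristic function $\hat\nu$, put
$$
J(\nu)=|\hat\nu(2t)|-|\hat\nu(t)|^4,\qquad t=\pi/\tau_0.
$$
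This functional is Lipschitz for $d_{BL}$, is invariant under shifts and vanishes on normal laws. Consistency thus gives $J(\mathcal L^*(T^*))\to0$ in probability. By Theorem 4.1(a), with $K$ enlarged if necessary, the limit is
$$
e^{-2\sigma_0^2t^2}(1-e^{-8\lambda_0}).
$$
Hence $\lambda_0=0$. The same argument with the functional $|\hat\nu(1)|$ gives $e^{-\tilde\sigma_n^2/2}-e^{-\sigma_n^2/2}\to0$, that is, $\delta_n\to0$. ∎

### C.4. Proof of Theorem 4.3

Write $\mathcal E=\operatorname{err}_d(T^*-\overline T)$ and $M=\overline T-e_m$. Here $\lambda\le1/2$ and $\varepsilon_m\le Cm^{-1/2}$.

*Step 1: the median.* Let $F$ be the distribution function of $T-e_m$, and let $\Phi$ be the standard normal one. We can represent $M$ as $F^{-1}(U)$, where $U$ is the $\lceil m/2\rceil$-th order statistic of $m$ uniform variables. Since $F(M-)\le U\le F(M)$, Proposition B.1 gives
$$
|\Phi(M/\tilde\sigma_n)-U|\le Cm^{-1/2}.
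$$
Moreover, $\mathbb E|U-\frac12|\le Cm^{-1/2}$ and $\sqrt m(U-\frac12)\Rightarrow\mathcal N(0,\frac14)$. For $m\ge m_0$ it follows that
$$
\mathbb E\min\{1,|M|\}\le Cm^{-1/2},\qquad\mathbb P(M\ge m^{-1/2})\ge c,\qquad\mathbb P(M\le-m^{-1/2})\ge c. \tag{C.2}
$$

*Step 2: the upper bound.* A tie occurs with probability at most $\lambda$, so $d_{TV}(\mathcal L(T^*),\mathcal L(T))\le\lambda$. Lemma C.1, Proposition B.1 and (C.2) give
$$
\big|\mathcal E-d\big(\mathcal N(0,\tilde\sigma_n^2),\mathcal N(0,\sigma_n^2)\big)\big|\le C(m^{-1/2}+\lambda). \tag{C.3}
$$
The distance between the two normal laws lies between $c\delta_n$ and $C\delta_n$. This proves the upper bound without using $\tilde\tau_n$. If $\tilde\sigma_n^2<c_0^2/2$, the upper bound is trivial because $\delta_n\ge c_0^2/2$.

*Step 3: the lower bound from ties.* For the clipping function $\psi$ and either metric, $|\int\psi\,d(\nu-\nu')|\le2d(\nu,\nu')$. Since $\psi$ is odd, Proposition B.1 gives $\mathbb E\psi(T_n-\mathbb ET_n)=O(n^{-1/2})$. Theorem 4.1(a) and (C.2) give
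$$
\mathbb E\psi(T^*-\overline T)=\mathbb E\psi(\tilde\sigma_nZ+\tilde\tau_nP_\lambda)+O(m^{-1/2}).
$$
The map $x\mapsto\mathbb E\psi(\tilde\sigma_nZ+x)$ is odd and increasing. The main term therefore has absolute value at least $(1-e^{-\lambda})\mathbb E\psi(\tilde\sigma_nZ+c_0)$. Thus
$$
\mathcal E\ge c\lambda-Cm^{-1/2}. \tag{C.4}
$$

*Step 4: the lower bound from the median.* The deterministic function
$$
H(x)=\mathbb E\psi(T^*-e_m-x)-\mathbb E\psi(T_n-\mathbb ET_n)
$$
is nonincreasing. There is no tie with probability at least $1/2$, so $\mathbb P(|T^*-e_m|\le\frac12)\ge c$ for $m\ge m_0$. Hence
$$
H(-m^{-1/2})-H(m^{-1/2})\ge cm^{-1/2}.
$$
It follows that $|H|\ge cm^{-1/2}/2$ on at least one of the half-lines $x\le-m^{-1/2}$ and $x\ge m^{-1/2}$. By (C.2), $\mathbb E|H(M)|\ge cm^{-1/2}$.

Replacing $\mathcal L(T^*)$ by $\mathcal L^*(T^*)$ changes $H(x)$ by at most $2d(\mathcal L^*(T^*),\mathcal L(T^*))$, simultaneously for all $x$. Lemma C.1 therefore gives
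$$
\mathcal E\ge cm^{-1/2}-C\sqrt{m/n}\ge m^{-1/2}(c-C'\sqrt\lambda). \tag{C.5}
$$

*Step 5: combining the bounds.* If $\lambda$ is below a sufficiently small constant, (C.5) gives $m^{-1/2}\le C\mathcal E$. Otherwise (C.4) gives the same inequality for $m\ge m_0$. Then (C.4) yields $\lambda\le C\mathcal E$, and (C.3) yields $\delta_n\le C\mathcal E$. This proves (a).

For (b), average the upper bound over $\Pi_n$ and use Lemma 3.2. By that lemma and Markov's inequality, $\tilde\sigma_n,|\tilde\tau_n|\ge c_0/2$ with probability at least $1/2$ when $m\ge m_0$. Apply the lower bound conditionally on $\Pi_n$ on this event. ∎

## Appendix D. Proof of Corollary 4.5

We follow the extension method of Shcherbina (2011). Her Proposition 1 states that, for any random symmetric matrix $S$,
$$
\operatorname{Var}\operatorname{tr}f(S)\le C_s\|f\|_{H^s}^2\int_0^\infty e^{-\eta}\eta^{2s-1}\int_{\mathbb R}\operatorname{Var}\operatorname{tr}(S-x-i\eta)^{-1}\,dx\,d\eta .
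$$
Let $z=x+i\eta$, $u=y_1^\top G_1y_1$ and $v=N^{-1}\operatorname{tr}\Sigma G_1$. Primes now denote derivatives in $z$. We have $\operatorname{tr}(G_1-G)=u'/(1+u)$, and this has modulus at most $1/\eta$. Hence
$$
\Big|\frac{u'}{1+u}-\frac{v'}{1+v}\Big|\le\frac{|u'-v'|+|u-v|/\eta}{|1+v|}.
$$
By (A.1), integration over $y_1$ gives
$$
\mathbb E_1|u-v|^2\le\frac{C\,\Im v}{N\eta},\qquad\mathbb E_1|u'-v'|^2\le\frac{C\,\Im v}{N\eta^3}.
$$
Efron–Stein now yields $\operatorname{Var}\operatorname{tr}G\le C\eta^{-3}\,\mathbb E\,\Im\{v/(1+v)\}$. The function $v/(1+v)$ is the Stieltjes transform of a measure of mass $N^{-1}\operatorname{tr}\Sigma$. The inner integral is therefore at most $C\eta^{-3}$. For $s>3/2$ we obtain
$$
\operatorname{Var}\operatorname{tr}f(S)\le C_s\|f\|_{H^s}^2,
$$
with a constant independent of $f$ and $N$.

Approximate $f$ in $H^s$ by functions $f_k\in C_c^\infty$. Replacing $f$ by $f_k$ changes each of $T_n-\mathbb ET_n$, $T-e_m$ and $D^*$ by at most $C\|f-f_k\|_{H^s}$ in $L^2$. For each $f_k$, Lemma 3.2 gives $\delta_n\to0$. Theorem 4.4(a) thus proves the assertion for $D^*$.

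The same approximation shows that the laws of $T-e_m$ and $T_n-\mathbb ET_n$ approach a common sequence of centered normal laws with bounded variances. As in Section C.3, $\overline T-e_m\to0$ in probability. If $m=o(\sqrt n)$, then $d_{TV}(\mathcal L(T^*),\mathcal L(T))\to0$. The Kolmogorov bound of Lemma C.1 and the tightness of $T-e_m$ complete the proof. ∎
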